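# Average-Reward Policy Optimization via Reshaping: Uniform Anytime Rates and Optimal Linear Convergence in Every Finite MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We give anytime policy optimization methods for average reward in arbitrary finite Markov decision processes, including multichain and periodic models with real-valued data. Let $S$ be the number of states and $H$ the largest deviation-matrix norm of a deterministic policy. Given the model, Reshaped Policy Gradient takes exact projected gradient steps of any fixed size $\eta$. Its optimality gap after $n$ updates is $O((H\log^2(2H)+SH^3/\eta)/n)$. Anchored Policy Mirror Ascent has gap at most $2e^{-n/(CH)}$ for an absolute constant $C$. This exponent is optimal, up to $C$, in a class that contains projected gradient, entropic mirror ascent, value iteration, and policy iteration. Both methods accept any initial policy, never decrease the average reward at any state, and become exactly optimal after finitely many updates. Neither takes $H$ as an input.

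## 1 Introduction

A policy with high average reward must behave well in the states where it eventually stays, and it must steer the process toward the right states. In a unichain Markov decision process (MDP), every policy has one recurrent class and only the first task affects the objective. In a general MDP both tasks matter. Average reward then depends on the initial state and can be discontinuous in the policy.

Anonymous (2027) obtains two global guarantees for unichain MDPs through discounting. Discount-Guided Policy Gradient (DGPG) has an anytime $O(1/n)$ gap for every fixed step size. Its constant involves the size of a near-optimal region, which is obtained by compactness. We show that DGPG can have gap $\Omega(n^{-1/2})$ on three-state models that share one transition kernel. Blackwell Policy Mirror Ascent (BPMA) converges linearly for rational data and full-support initialization. Its contraction factor is $1-(1-\bar\gamma)/S$, where $1-\bar\gamma<10^{-31000}$ in that paper's 30-state examples.

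We strengthen both guarantees and remove their structural assumptions. Our methods repeatedly reshape the reward with a potential and optimize over a horizon of order $H$. In unichain models, such restarts can be analyzed by showing that the Bellman residual approaches a constant vector. This fails in multichain models, where the residual need not approach a constant and can rise abruptly after a long delay.

Our analysis controls only how far the residual can fall. The main danger is a large loss hidden at a rarely visited recurrent state. We show that if part of a recurrent class is slow to reach, then every policy returns quickly from that part. Together with the history of the potentials, this rules out hidden losses. A separate discounted phase then steers the process toward the best recurrent classes.

**Contributions.** The following results hold for every finite MDP with a known model and exact arithmetic.

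- **Regularity without chain assumptions.** A one-sided measure of residual error halves in each reshaping epoch of horizon $\Theta(H)$ (Section 2).
- **Uniform anytime convergence.** Fixed-step projected policy gradient on reshaped rewards has an $O(1/n)$ gap, with a constant polynomial in $S$, $H$, and $1/\eta$ (Theorem 1). DGPG admits no such bound (Proposition 1).
- **Optimal linear convergence.** With growing steps, $O(H\log(2/\epsilon))$ updates give gap $\epsilon$ at every initial state (Theorem 2). The count has no further dependence on the numbers of states and actions, reward gaps, or encoding length. Proposition 2 gives a matching lower bound.

### 1.1 Related work

**Average-reward policy optimization.** For ergodic MDPs, Kumar et al. (2025) prove a sublinear rate for projected policy gradient, and Arda & Eryilmaz (2026) prove linear rates for policy mirror descent. Both use stationary-distribution mismatch coefficients. Lee & Ryu (2026) treat multichain MDPs and converge linearly to the best clipped policy, at a rate that depends on the clipping level. Our starting point is Anonymous (2027), whose update count and monotone anytime format we retain.

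**Value iteration and anchoring.** Schweitzer & Federgruen (1979) show that multichain value iteration is asymptotically geometric whenever it converges. Lee & Ryu (2025) and Zurek & Chen (2025) obtain nonasymptotic $O(1/n)$ multichain bounds from the anchored iteration of Halpern (1967). The latter work also separates navigation from recurrent optimization, and its parameters can be smaller than $H$.

The closest predecessor of Theorem 2 is Zurek & Chen (2026). For weakly communicating MDPs, they show that restarted Halpern iteration needs $O(\kappa\log(1/\epsilon))$ steps, where $\kappa$ bounds the distance to a Bellman solution in terms of the residual span. They prove $\kappa=O(H)$ for unichain models, so in that case our rate was already known for value iteration. Their bound on $\kappa$ does not extend to all communicating models. Consider two states where staying pays $1$ and $1-\delta$, respectively, and switching pays $0$. Here $H=2$, but the zero potential shows that $\kappa\ge1/\delta$. Theorem 2 gives the $O(H\log(1/\epsilon))$ rate for every finite MDP, without such an error bound.

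**Discounted optimization and shaping.** Potential-based shaping is due to Ng et al. (1999). Repeatedly solving a shaped problem with a shorter horizon appears in Efroni et al. (2018), and Zurek & Chen (2026) use reshaping for average-reward learning. Lemma 5 is a variant of the arbitrary-step analysis of Liu et al. (2025). Mirror ascent with partial evaluation appears in Geist et al. (2019). Our merge is the average-reward form of policy switching (Chang et al., 2004). Our second-difference bounds are analogous to semiconcavity estimates in optimal control (Cannarsa & Sinestrari, 2004).

**Organization.** Section 2 develops the regularity theory. Sections 3 and 4 give the two methods, and Section 5 gives lower bounds. All proofs are in the appendices.

## 2 Setting and regularity

Let $(\mathcal S,\mathcal A,P,r)$ be a finite MDP with $S=|\mathcal S|$ and $r(s,a)\in[0,1]$. Policies are stationary. A policy $\pi$ has transition matrix $P_\pi$ and reward vector $r_\pi$. Vector inequalities are componentwise, and scalars also denote constant vectors. We write $(X_t)$ for the state process and $\tau_B=\min\{t\ge0:X_t\in B\}$.

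**Objectives and optimality gaps.** Define

$$\bar P_{\pi,t}=\frac1t\sum_{i<t}P_\pi^i,\qquad E_\pi=\lim_{t\to\infty}\bar P_{\pi,t},\qquad D_\pi=(I-P_\pi+E_\pi)^{-1}-E_\pi .$$

The average reward, or gain, is the vector $g^\pi=E_\pi r_\pi$. We use the following standard facts (Puterman, 1994, Chapters 8–9 and Appendix A). First,

$$E_\pi P_\pi=P_\pi E_\pi=E_\pi^2=E_\pi,\qquad (I-P_\pi)D_\pi=I-E_\pi,\qquad D_\pi\mathbf 1=0 .$$

Second, some deterministic policy $\pi^\star$ has gain $g^\star\ge g^\pi$ for all $\pi$. Put

$$\Delta_{\rm av}(\pi)=\|g^\star-g^\pi\|_\infty,\qquad H=\max\Big\{1,\ \max_{\sigma\text{ deterministic}}\|D_\sigma\|_\infty\Big\}.$$

The constant $H$ is finite and depends only on $P$. For unichain MDPs, $\Delta_{\rm av}$ is the gap of Anonymous (2027), and every $\|D_\sigma\|_\infty$ is at most the constant called $H$ in Appendix A.2 of that paper. Let $\delta_{\rm av}$ be the smallest positive gap of a deterministic policy, or $1$ if there is none.

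**Lemma 1 (Deviation bounds).** *Let $\sigma$ be deterministic and $f\in[0,1]^S$. For every initial state and every stopping time $\tau$ with finite mean,*

$$\Big|\mathbb E^\sigma\sum_{t<\tau}(f-E_\sigma f)(X_t)\Big|\le H. \tag{1}$$

*Consequently:*

*(a) The expected time spent in transient states is at most $H$.*

*(b) If a vector $f$ has oscillation $\Omega$ on a set closed under $\sigma$, then $|(\bar P_{\sigma,t}-E_\sigma)f|\le H\Omega/t$ on that set.*

*(c) For $\gamma\in(0,1)$, $\|(1-\gamma)(I-\gamma P_\sigma)^{-1}r_\sigma-g^\sigma\|_\infty\le H(1-\gamma)$.*

**Potentials and certificates.** For a potential $h\in\mathbb R^S$, define

$$Q_h(s,a)=r(s,a)+P_{s,a}h,\qquad Th=\max_aQ_h(\cdot,a),\qquad T_\pi h=r_\pi+P_\pi h .$$

The shaped reward is $r^h(s,a)=Q_h(s,a)-h(s)$, and the residual is $\rho_h=Th-h$. Let $\sigma_h$ be the deterministic policy that maximizes $Q_h$, under a fixed tie-breaking rule. For every $\pi$,

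$$g^\pi=E_\pi(T_\pi h-h)\le E_\pi\rho_h,\qquad\text{with equality for }\pi=\sigma_h. \tag{2}$$

We call $\sigma_h$ *$\varepsilon$-certified* if $\rho_h\le g^{\sigma_h}+\varepsilon$. By (2), an $\varepsilon$-certified policy $\sigma$ satisfies

$$E_{\pi^\star}g^\sigma\ge g^\star-\varepsilon. \tag{3}$$

Thus $\sigma$ performs well once the process has been steered to the right states.

**Rarely visited states.** The next lemma is the structural fact that replaces the unichain assumption.

**Lemma 2 (Slow entry forces fast return).** *Let $\mathcal C$ be a recurrent class of a deterministic policy $\sigma$, partitioned into nonempty sets $G$ and $B$. Suppose $\mathbb E^\sigma_{s^\circ}\tau_B\ge3H$ for some $s^\circ\in\mathcal C$. Let $U\supseteq B$ consist of all states reachable from $B$, under arbitrary actions, along paths that avoid $G$. Then $\mathbb E^\pi_s\tau_G\le2H$ for every deterministic $\pi$ and every $s\in U$.*

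**One-sided regularity.** We measure the fall of the residual over one step and over all horizons:

$$\operatorname{def}(h)=\max_s\,(\rho_h-P_{\sigma_h}\rho_h)(s),\qquad \operatorname{drop}(h)=\sup_{t\ge1}\max_s\,(\rho_h-\bar P_{\sigma_h,t}\rho_h)(s).$$

A potential is *$(K,\varepsilon)$-balanced* if $\operatorname{def}(h)\le\varepsilon/K$ and $\operatorname{drop}(h)\le\varepsilon/100$. Letting $t\to\infty$ shows that $\sigma_h$ is then $\varepsilon$-certified.

A procedure $h'=\mathrm{Reshape}(h,K,\varepsilon)$ is *admissible* if the following hold for every power of two $K\ge128$.

- **(R1)** For $h=0$ and $\varepsilon=4$, we have $\operatorname{def}(h')\le2/K$ and $\rho_{h'}\ge-1$.
- **(R2)** If $h$ is $(K,\varepsilon)$-balanced and $v=(h'-h)/K$, then

$$\operatorname{def}(h')\le\frac{\varepsilon}{2K},\qquad v\ge\sum_{t\ge0}\omega_tP_{\sigma_h}^t\rho_h-\frac\varepsilon4,\qquad \rho_{h'}\ge v-\frac\varepsilon2 .$$

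In (R2), $(\omega_t)$ is a nonincreasing probability sequence with $\omega_0\le1/K$ and $\sum_tt\omega_t\le K$. Admissibility says nothing about $\operatorname{drop}(h')$. Our main lemma supplies that bound. Throughout, $\varepsilon_j=2^{2-j}$.

**Lemma 3 (Persistence of balance).** *Let $\mathrm{Reshape}$ be admissible, and let $K\ge2^{25}H$ be a power of two. Set $h_0=0$ and $h_{j+1}=\mathrm{Reshape}(h_j,K,\varepsilon_j)$. Then $h_m$ is $(K,\varepsilon_m)$-balanced for every $m\ge1$.*

Appendix A proves the three lemmas.

## 3 Reshaped Policy Gradient (RPG)

RPG alternates two activities. A search produces certified policies by reshaping the reward. A routing phase turns the best certified policy into a candidate that is near-optimal at every state. Both use the same projected gradient step.

### 3.1 Updates and epoch schedule

**Discounted steps.** Fix $\eta>0$, put $\lambda=S/\eta$, and let $\mu$ be uniform on $\mathcal S$. The shaped discounted value of a policy $q$ is

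$$V^q_{\gamma,h}=(I-\gamma P_q)^{-1}(T_qh-h).$$

A projected policy gradient (PPG) step is

$$q^+=\operatorname{Proj}\big(q+\eta\nabla_q\,\mu^\top V^q_{\gamma,h}\big), \tag{4}$$

where $\operatorname{Proj}$ is Euclidean projection onto the policy set. For $h=0$, this is the discounted step of DGPG.

**Reshaping epochs.** RPG computes $\mathrm{Reshape}(h,K,\varepsilon)$ as follows. Set $\gamma=1-1/K$ and $q=\sigma_h$. Apply (4), at least once, until $V=V^q_{\gamma,h}$ satisfies

$$T(h+\gamma V)-h-V\le\frac{\varepsilon}{8K}. \tag{5}$$

Return $h'=T(h+\gamma V)$.

**Routing.** Given $\sigma$, $\varepsilon\in(0,1]$, and a budget $N$, set

$$1-\gamma=\frac{\varepsilon}{N(1+\lambda)}.$$

Take $N$ steps (4) from $\sigma$ with $h=0$, and let $V$ be the final value. The procedure $\mathrm{Route}(\sigma,\varepsilon,N)$ returns the greedy policy $\sigma_{\gamma V}$.

**Merging.** The policy $\mathrm{Merge}(\pi,\sigma)$ follows $\pi$ at states where $g^\pi\ge g^\sigma$ and follows $\sigma$ elsewhere.

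**Lemma 4 (Routing and merging).** *If $\sigma$ is $\varepsilon$-certified, then*

$$\Delta_{\rm av}\big(\mathrm{Route}(\sigma,\varepsilon,N)\big)\le3\varepsilon+2^{-\lfloor N/(5H)\rfloor}.$$

*For any $\pi$ and $\sigma$, the gain of $\mathrm{Merge}(\pi,\sigma)$ is at least $\max\{g^\pi,g^\sigma\}$.*

**Algorithm 1** (input: any policy $\hat\pi_0$ and any $\eta>0$)

*Search, which can be paused and resumed.* Initialize $\hat\sigma$ to the greedy policy of the zero potential, and set $\hat\varepsilon=1$ and $K=2$.

1. Set $h\leftarrow0$ and $j\leftarrow0$.
2. Set $h\leftarrow\mathrm{Reshape}(h,K,\varepsilon_j)$, and then $j\leftarrow j+1$.
3. If $\rho_h\le g^{\sigma_h}+\varepsilon_j$ fails, double $K$ and go to step 1.
4. If $\varepsilon_j<\hat\varepsilon$, set $(\hat\sigma,\hat\varepsilon)\leftarrow(\sigma_h,\varepsilon_j)$. In either case, go to step 2.

*Main loop.* Initialize $\hat\pi=\hat\pi_0$. For $N=1,2,4,\dots$:

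1. Advance the search by $N$ updates.
2. Set $\hat\pi\leftarrow\mathrm{Merge}(\hat\pi,\mathrm{Route}(\hat\sigma,\hat\varepsilon,N))$.

An update is one projected step. The output $\hat\pi_n$ is the value of $\hat\pi$ after update $n$ and any test or merge that it triggers. Each update needs $O(1)$ policy evaluations and Bellman backups, including those used in tests and greedy selections.

### 3.2 Convergence guarantee

**Theorem 1 (Uniform anytime convergence).** *There is an absolute constant $C$ with the following property. Run RPG on any finite MDP, from any $\hat\pi_0$, with any fixed $\eta>0$. Then $g^{\hat\pi_n}$ is nondecreasing at every state, and*

$$\Delta_{\rm av}(\hat\pi_n)\le\frac Cn\Big(H\log^2(2H)+\frac{SH^3}{\eta}\Big),\qquad n\ge1. \tag{6}$$

*Moreover, $\hat\pi_n$ is exactly optimal once the right-hand side is smaller than $\delta_{\rm av}$.*

The proof is in Appendix B.

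**Interpretation.** The bound holds from the first update and is uniform over all rewards in $[0,1]$. It needs neither a smoothness constant nor a neighborhood with gradient domination. The reshaping horizon stays $O(H)$ at every accuracy, and only the routing discount tends to one. We do not claim that the power $H^3$ is optimal.

## 4 Global linear convergence via anchoring

RPG solves each reshaped problem to a shrinking tolerance, so its epochs can become longer. A linear rate calls for epochs of bounded length. We obtain them by moving the policy and a critic together.

### 4.1 Anchored Policy Mirror Ascent

Anchored Policy Mirror Ascent (APMA) is Algorithm 1 with the following reshaping procedure. Routing is unchanged.

**Algorithm 2** (anchored $\mathrm{Reshape}(h,K,\varepsilon)$)

1. Set $k=2K-2$, $\alpha=16K^2/\varepsilon$, and $x_0=h$. Let $q_0$ be any policy.
2. For $i=1,\dots,k$, compute

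$$q_i=\operatorname{Proj}\big(q_{i-1}+\alpha Q_{x_{i-1}}\big),\qquad x_i=\frac{1}{i+1}\,h+\frac{i}{i+1}\,T_{q_i}x_{i-1}. \tag{7}$$

3. Return $h'=Tx_k$.

The policy step is Euclidean mirror ascent. For fixed $K$, its step size doubles from one epoch to the next.

The exact gradient step (4) can be used instead, at any discount $\gamma\in(0,1)$. Given a critic $x$ and a policy $q$, take the potential $\phi=(x-\gamma T_qx)/(1-\gamma)$. Substitution gives $V^q_{\gamma,\phi}=T_qx-\phi$, so the discounted action values are $Q_x(s,a)-\phi(s)$. Step (4) with size $S\alpha$ is therefore a projected step along $Q_x$ with statewise sizes at least $\alpha$. The proof uses only this property.

### 4.2 Convergence guarantee

**Theorem 2 (Global linear convergence in every finite MDP).** *There is an absolute constant $C$ with the following property. Run APMA on any finite MDP, from any $\hat\pi_0$, with any routing step $\eta>0$. Then $g^{\hat\pi_n}$ is nondecreasing at every state, and*

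$$\Delta_{\rm av}(\hat\pi_n)\le2\exp\Big(-\frac{n}{CH}\Big),\qquad n\ge0. \tag{8}$$

*Moreover, $\hat\pi_n$ is exactly optimal for all $n>CH\log(2/\delta_{\rm av})$.*

The proof is in Appendix C.

**Interpretation.** The time constant $S/(1-\bar\gamma)$ of BPMA is replaced by $O(H)$, and its prefactor by $2$. The unichain, rationality, and full-support assumptions are all removed.

Two limitations remain. The parameter $H$ covers all deterministic policies and can be very large. The absolute constant from our proof is also large. The algorithm does not use that constant, since it increases $K$ only when a certificate fails.

## 5 Lower bounds

The first result shows that a sharper analysis of DGPG could not give (6).

**Proposition 1 (DGPG has no uniform inverse-linear rate).** *There are a unichain kernel with three states and two actions, and an initial policy, with the following property. For each integer $M\ge1$, some reward function makes DGPG, with any step size, have gap at least $\frac23n^{-1/2}$ at update $n=M2^{M+4}$.*

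The second result concerns *sweep methods*. Such a method holds a set of policies, initially $\{\hat\pi_0\}$, and outputs one of them. Let $\mathcal X$ be the smallest linear space that:

- contains $\mathbf 1$, each $r_\pi$ for a held policy $\pi$, and every vector produced so far;
- is invariant under $P_\pi$ for each held policy $\pi$.

A sweep selects $x\in\mathcal X$ and produces $Tx$. It may also add policies, subject to one rule. Each action that a new policy uses at a state must have $Q_x$-value at least that of some action already used there by a held policy.

This class contains PPG, entropic mirror ascent, policy iteration, and value iteration from zero. DGPG, BPMA, RPG, and APMA each use $O(1)$ sweeps per update.

**Proposition 2 (The exponent is optimal).** *For every $H_0\ge4$ and $n\ge0$, there are an MDP with $H\le H_0$ and an initial policy on which every sweep method has gap at least $\frac12\,16^{-(n+1)/H_0}$ after $n$ sweeps.*

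The construction adapts the chain lower bounds of Johnson et al. (2023) and Lee & Ryu (2025). Its state space grows with $n$, so it applies to dimension-free guarantees such as (8). Appendix D proves both propositions.

## 6 Conclusion

Reshaping gives monotone anytime policy optimization in every finite MDP. Fixed steps yield a uniform $O(1/n)$ gap. Growing steps yield the update count $O(H\log(1/\epsilon))$, which is optimal among sweep methods. Both results rest on one-sided control of the Bellman residual. We leave open the best fixed-step dependence on $H$ and the extension to sampled evaluations.

## A Proofs for setting and regularity

We use Dynkin's formula. For any vector $u$ and any stopping time $\tau$ with finite mean,

$$\mathbb E^\sigma_s\sum_{t<\tau}(u-P_\sigma u)(X_t)=u(s)-\mathbb E^\sigma_su(X_\tau).$$

A nonincreasing probability sequence $(\omega_t)$ is a mixture of uniform distributions on the sets $\{0,\dots,t-1\}$. Hence

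$$\rho_h-\sum_t\omega_tP_{\sigma_h}^t\rho_h\le\operatorname{drop}(h). \tag{9}$$

### A.1 Deviation bounds

*Proof of Lemma 1.* The vector $u=D_\sigma f=D_\sigma(f-\frac12)$ satisfies $\|u\|_\infty\le H/2$ and $u-P_\sigma u=f-E_\sigma f$. Dynkin's formula gives (1).

For (a), let $f$ be the indicator of the transient states, so $E_\sigma f=0$, and stop on leaving them. For (b), rescale $f$ to $[0,1]$ on the closed set and take $\tau=t$. For (c), take $f=r_\sigma$ and average (1) over $\tau=t\ge1$ with weights $(1-\gamma)\gamma^{t-1}$. This gives $\|\sum_t\gamma^t(P_\sigma^tr_\sigma-g^\sigma)\|_\infty\le H$. ∎

### A.2 Slow entry forces fast return

*Proof of Lemma 2.* Actions on $G$ do not affect $\tau_G$, so assume $\pi=\sigma$ on $G$. Then $U\cup G$ is closed under $\pi$. Let $Z\subseteq U\cup G$ be a recurrent class of $\pi$.

**The class $Z$ meets $\mathcal C$.** Suppose not. Then $Z\subseteq U$, and we can choose a shortest path from $B$ to $Z$ that avoids $G$. Its states are distinct. Only its first state $b$ lies in $\mathcal C$, and only its last state lies in $Z$.

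Consider a deterministic policy that follows $\pi$ on $Z$, the path's actions at the other states of the path, and $\sigma$ on $\mathcal C\setminus\{b\}$. Under this policy, $Z$ is closed and reachable from every state of $\mathcal C$. Thus all of $\mathcal C$ is transient. From $s^\circ$, the chain follows $\sigma$ inside $\mathcal C$ until $\tau_B$. Lemma 1(a) gives $\mathbb E^\sigma_{s^\circ}\tau_B\le H$, a contradiction.

**The class $Z$ has at least half its mass on $G$.** Under a policy that follows $\pi$ on $Z$ and $\sigma$ elsewhere, all of $\mathcal C\setminus Z$ is transient. Hence $\mathbb E^\sigma_{s^\circ}\tau_Z\le H$. The strong Markov property gives

$$3H\le\mathbb E^\sigma_{s^\circ}\tau_B\le H+\max_{z\in Z\cap\mathcal C}\mathbb E^\sigma_z\tau_B .$$

So some $z\in Z\cap\mathcal C$ has $\mathbb E_z^\sigma\tau_B\ge2H$. From $z$, the policy $\pi$ agrees with $\sigma$ and stays in $G$ until $\tau_B$. Let $p$ be the stationary mass of $G$ in $Z$. Applying (1) to $\pi$ and $f=\mathbf 1_G$ gives $(1-p)\,2H\le H$. Thus $p\ge1/2$.

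**Return time.** Since $Z$ was arbitrary, $E_\pi\mathbf 1_G\ge1/2$ on $U\cup G$. For $s\in U$, apply (1) with $f=\mathbf 1_G$ and $\tau=\tau_G\wedge t$. This gives $\frac12\mathbb E_s^\pi(\tau_G\wedge t)\le H$. Let $t\to\infty$. ∎

### A.3 Persistence of balance

*Proof of Lemma 3.* Write $\rho_j=\rho_{h_j}$, $\sigma_j=\sigma_{h_j}$, and $v_j=(h_{j+1}-h_j)/K$. Fix $m\ge1$, and assume that $h_j$ is $(K,\varepsilon_j)$-balanced for $1\le j<m$. By (R1) or (R2), $\operatorname{def}(h_m)\le\varepsilon_m/K$. It remains to bound $\operatorname{drop}(h_m)$.

For $1\le j<m$, (R2) and (9) give

$$\rho_j-\varepsilon_j/2\le v_j\le\rho_{j+1}+\varepsilon_j/2. \tag{10}$$

Summing over epochs yields

$$\rho_j\le\rho_m+2\varepsilon_j,\qquad v_j\le\rho_m+2\varepsilon_j. \tag{11}$$

Put $\sigma=\sigma_m$. Fix a recurrent class $\mathcal C$ of $\sigma$ with stationary distribution $d$, and define

$$\bar\rho=\max_{\mathcal C}\rho_m,\qquad \Omega=\bar\rho-\min_{\mathcal C}\rho_m,\qquad e=\bar\rho-d^\top\rho_m,\qquad \beta=e+\varepsilon_m .$$

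By (2), $d^\top\rho_j\ge d^\top r_\sigma=d^\top\rho_m$ for every $j$. Steps 1–4 show that $\Omega\le432\varepsilon_m$.

**Step 1: a record of past shortfalls.** Define

$$\psi_j=\bar\rho+2\varepsilon_j-v_j,\qquad \Psi=\sum_{j=1}^{m-1}4^{j-m}\psi_j .$$

By (11), $\psi_j\ge0$ on $\mathcal C$. By (10), $d^\top\psi_j\le e+\frac52\varepsilon_j$. Since $\sum_{j<m}4^{j-m}\le1/3$ and $\sum_{j<m}4^{j-m}\varepsilon_j\le\varepsilon_m$, we obtain $d^\top\Psi\le3\beta$.

Summation by parts gives

$$\sum_{j=1}^{m-1}4^{j-m}v_j=\frac1K\sum_{i=1}^{m-1}\nu_i(h_m-h_i),$$

where $\nu_1=4^{1-m}$ and $\nu_i=\frac34\,4^{i-m}$ for $i\ge2$. By (11),

$$(I-P_\sigma)(h_m-h_i)=(T_\sigma h_i-h_i)-\rho_m\le\rho_i-\rho_m\le2\varepsilon_i .$$

It follows that

$$P_\sigma\Psi-\Psi\le2\varepsilon_m/K. \tag{12}$$

**Step 2: states with a small record.** Let $G=\{s\in\mathcal C:\Psi(s)\le4\beta\}$ and $B=\mathcal C\setminus G$. For $2\le j\le m$, (10) gives $\bar\rho-\rho_j\le\psi_{j-1}$, and $\psi_{j-1}\le4^{m-j+1}\Psi$ on $\mathcal C$. For $j=1$, (R1) and $d^\top\rho_m\le1$ give

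$$\bar\rho-\rho_1\le e+2=e+\varepsilon_1\le4^{m-1}\beta\quad\text{at every state}. \tag{13}$$

Therefore

$$\bar\rho-\rho_j\le16\cdot4^{m-j}\beta\quad\text{on }G,\qquad 1\le j\le m. \tag{14}$$

**Step 3: the remaining states.** Suppose $B\ne\emptyset$. Choose $s^\circ\in\mathcal C$ with $\Psi(s^\circ)\le3\beta$. Dynkin's formula and (12) give

$$\beta\le\frac{2\varepsilon_m}{K}\,\mathbb E^\sigma_{s^\circ}\tau_B .$$

Hence $\mathbb E^\sigma_{s^\circ}\tau_B\ge K/2\ge3H$, and Lemma 2 applies. With $U$ as in that lemma, put $y_j=\max_U(\bar\rho-\rho_j)_+$.

Fix $s\in U$ and $1\le j<m$. Under $\sigma_j$, the process $\rho_j(X_t)+t\varepsilon_j/K$ is a submartingale. Thus

$$(P_{\sigma_j}^t\rho_j)(s)\ge\mathbb E^{\sigma_j}_s\rho_j(X_{t\wedge\tau_G})-t\varepsilon_j/K .$$

The chain stays in $U$ before $\tau_G$. By (14),

$$\bar\rho-(P_{\sigma_j}^t\rho_j)(s)\le y_j\,\mathbb P_s^{\sigma_j}(\tau_G>t)+16\cdot4^{m-j}\beta+t\varepsilon_j/K .$$

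Average this inequality with the weights in (R2). They satisfy $\omega_t\le1/K$ and $\sum_tt\omega_t\le K$, and Lemma 2 gives $\mathbb E_s^{\sigma_j}\tau_G\le2H$. The two lower bounds in (R2) then give

$$y_{j+1}\le\frac{2H}Ky_j+16\cdot4^{m-j}\beta+2\varepsilon_j\le\frac{y_j}8+18\cdot4^{m-j}\beta .$$

Starting from (13), induction yields $y_j\le144\cdot4^{m-j}\beta$. Since $B\subseteq U$, this and (14) give $\Omega\le144\beta$. If $B=\emptyset$, the same bound follows from (14) alone.

**Step 4: closing the estimate.** The bound on $\operatorname{def}(h_m)$ implies

$$\rho_m-\bar P_{\sigma,t}\rho_m\le\frac{t\varepsilon_m}{2K}. \tag{15}$$

Taking $t=K$ and using Lemma 1(b) gives $e\le\varepsilon_m/2+H\Omega/K$. Hence $\Omega\le216\varepsilon_m+144H\Omega/K$. Since $K\ge288H$, we conclude that $\Omega\le432\varepsilon_m$.

**Step 5: the drop.** Let $L=K/128$. For $t\le L$, use (15). For $t>L$, use (15) at $L$, and Lemma 1(b) at both $L$ and $t$. On every recurrent class, this gives

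$$\rho_m-\bar P_{\sigma,t}\rho_m\le\theta:=\frac{\varepsilon_m}{256}+\frac{2H\cdot432\varepsilon_m}{L}\qquad\text{for all }t\ge1 .$$

From an arbitrary state $s$, let $\tau$ be the entrance time to the recurrent states. Splitting each trajectory at $\tau$ gives

$$t(\rho_m-\bar P_{\sigma,t}\rho_m)(s)=\sum_{i<t}\mathbb E\big[\rho_m(s)-\rho_m(X_{i\wedge\tau})\big]+\mathbb E\sum_{\tau\le i<t}\big[\rho_m(X_\tau)-\rho_m(X_i)\big].$$

The first term is at most $tH\varepsilon_m/K$, by Dynkin's formula and Lemma 1(a). The second is at most $t\theta$, by the strong Markov property. Since $K\ge2^{25}H$,

$$\operatorname{drop}(h_m)\le\Big(\frac1{256}+\frac{110593\,H}{K}\Big)\varepsilon_m\le\frac{\varepsilon_m}{100}.\qquad∎$$

## B Proofs for uniform anytime convergence

### B.1 Projected steps

**Lemma 5 (Projected ascent).**

*(a) Let $p$ be a probability vector and $p^+=\operatorname{Proj}(p+\alpha Q)$ with $\alpha>0$. For every $\theta\in[0,1]$,*

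$$\langle Q,p^+\rangle\ge(1-\theta)\langle Q,p\rangle+\theta\max Q-\theta^2/\alpha .$$

*(b) Let $V_k$ be the values along (4), and let $\mathcal TV=T(h+\gamma V)-h$. For every $\theta\in[0,1]$,*

$$V_{k+1}\ge(1-\theta)V_k+\theta\,\mathcal TV_k-\theta^2\lambda .$$

*(c) Let $V^\star$ be the fixed point of $\mathcal T$ and $K=1/(1-\gamma)$. If $\|V^\star-V_0\|_\infty\le\bar z$ and $0<\delta\le\bar z$, then $\|V^\star-V_k\|_\infty\le\delta$ whenever*

$$k\ge2K\log(\bar z/\delta)+4K^2\lambda/\delta .$$

*Proof.* (a) The point $p^+$ maximizes $\langle Q,p'\rangle-\|p'-p\|_2^2/(2\alpha)$ over the simplex. Compare it with $(1-\theta)p+\theta p^\star$, where $p^\star$ is a maximizing vertex, and use $\|p^\star-p\|_2^2\le2$.

(b) Row $s$ of the gradient is the discounted action-value vector multiplied by $[\mu^\top(I-\gamma P_q)^{-1}]_s\ge1/S$. So (a) applies at each state with $1/\alpha\le\lambda$. The case $\theta=0$ shows that the Bellman operator of the new policy does not decrease $V_k$. By monotonicity, $V_{k+1}$ is at least that operator applied to $V_k$. Now apply (a) with general $\theta$.

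(c) Put $z_k=\|V^\star-V_k\|_\infty$. Since $\mathcal T$ is a $\gamma$-contraction, (b) gives $z_{k+1}\le(1-\theta/K)z_k+\theta^2\lambda$. Choosing $\theta=\min\{1,z_k/(2K\lambda)\}$ yields

$$z_{k+1}\le z_k-\min\Big\{\frac{z_k}{2K},\frac{z_k^2}{4K^2\lambda}\Big\}.$$

While the error is positive, each step therefore lowers $2K\log z_k-4K^2\lambda/z_k$ by at least one. Hence $z_k>\delta$ implies $k<2K\log(\bar z/\delta)+4K^2\lambda/\delta$. ∎

### B.2 Routing and merging

*Proof of Lemma 4.* **Routing.** The claim is trivial for $N<5H$, so assume $N\ge5H$. Let $w_k=(1-\gamma)V_k\in[0,1]^S$. Lemma 5(b), with $\theta=0$ and $\theta=1$, gives

$$w_{k+1}\ge w_k,\qquad w_{k+1}\ge\gamma P_{\pi^\star}w_k-(1-\gamma)\lambda\ge P_{\pi^\star}w_k-\varepsilon/N .$$

Let $L=\lceil4H\rceil\le5H$. For $0\le i<L$, we have $w_{k+L}\ge w_{k+i}\ge P_{\pi^\star}^iw_k-L\varepsilon/N$. Averaging over $i$ gives

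$$w_{k+L}\ge\bar P_{\pi^\star,L}w_k-L\varepsilon/N .$$

Lemma 1(b) gives $\|\bar P_{\pi^\star,L}-E_{\pi^\star}\|_\infty\le1/2$. Also $\bar P_{\pi^\star,L}^\ell-E_{\pi^\star}=(\bar P_{\pi^\star,L}-E_{\pi^\star})^\ell$ for $\ell\ge1$. Taking $\ell=\lfloor N/L\rfloor$ yields

$$w_N\ge E_{\pi^\star}w_0-2^{-\ell}-\varepsilon .$$

Since $H(1-\gamma)\le\varepsilon/5$, Lemma 1(c) and (3) give $E_{\pi^\star}w_0\ge g^\star-6\varepsilon/5$. The returned policy is deterministic and greedy, so its discounted value is at least $V_N$. By Lemma 1(c), its gain is at least $w_N-\varepsilon/5$. Adding the errors proves the bound.

**Merging.** Let $\pi'$ be the merged policy, $f=\max\{g^\pi,g^\sigma\}$, and $Y=\{s:g^\pi(s)\ge g^\sigma(s)\}$. Each gain is invariant under its own transition matrix, so $P_{\pi'}f\ge f$. Averaging against a stationary distribution shows that equality holds on every recurrent class of $\pi'$.

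At a recurrent state in $Y$, this equality forces $f=g^\pi$ at all successors, so the successors lie in $Y$. Each recurrent class of $\pi'$ therefore lies inside $Y$ or is disjoint from it. It is then a recurrent class of the policy followed there, and $g^{\pi'}=f$ on it. Hence $g^{\pi'}=E_{\pi'}g^{\pi'}=E_{\pi'}f\ge f$. ∎

### B.3 Admissibility of discounted reshaping

Both reshaping procedures return $h'=Ty$ for some $y$. Define

$$\xi=Ty-y,\qquad b(y)=\max_s\,(2Ty-y-T^2y)(s)=\max_s\,(\xi-\rho_{h'})(s).$$

Comparing maximizing actions gives

$$P_{\sigma_y}\xi\le\rho_{h'}\le P_{\sigma_{h'}}\xi. \tag{16}$$

Since $\xi\le\rho_{h'}+b(y)$, the second inequality implies

$$\operatorname{def}(Ty)\le b(y). \tag{17}$$

In RPG, $y=h+\gamma V$. Put $a=\mathcal TV-V$. Then $0\le a\le\varepsilon/(8K)$ by (5), and

$$v=(V+a)/K,\qquad \xi=V/K+a\ge v .$$

Let $\omega_t=\gamma^t/K$, which has the properties required in (R2). PPG is monotone and starts from $\sigma_h$. Therefore

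$$v\ge V/K\ge\sum_t\omega_tP_{\sigma_h}^t\rho_h. \tag{18}$$

Let $\pi=\sigma_y$. Then $V+a=(T_\pi h-h)+\gamma P_\pi V$, so $\gamma(V-P_\pi V)\le\rho_h-V/K$. Combining this with (16), (18), and (9) gives

$$b(y)\le\max_s\,(\xi-P_\pi\xi)(s)\le\frac{\operatorname{drop}(h)}{K-1}+\frac\varepsilon{8K}. \tag{19}$$

If $h$ is $(K,\varepsilon)$-balanced, then $b(y)\le\varepsilon/(2K)$. Now (17), (18), and $\rho_{h'}\ge\xi-b(y)$ prove (R2).

If $h=0$ and $\varepsilon=4$, then $\rho_h\in[0,1]^S$ and $\operatorname{drop}(h)\le1$. Thus (19) gives $b(y)\le2/K$, while (16) and (18) give $\rho_{h'}\ge0$. This proves (R1).

**Epoch length.** The following bounds hold for every $K\ge2$. We have $\min\rho_h\le V/K\le\max\rho_h$. By (16), an epoch increases the oscillation of the residual by at most $\varepsilon/(8K)$. Since $\sum_j\varepsilon_j=8$, that oscillation never exceeds $2$.

The initial value error in each epoch is therefore at most $2K$. Also $a\le V^\star-V$. By Lemma 5(c), an epoch uses at most

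$$1+2K\log(16K^2/\varepsilon)+32K^3\lambda/\varepsilon \tag{20}$$

updates.

### B.4 Counting updates

*Proof of Theorem 1.* Monotonicity follows from Lemma 4. The test in the search ensures that $\hat\sigma$ is always $\hat\varepsilon$-certified. This also holds initially, since $T0\le1$ and gains are nonnegative.

**The search.** Let $K^\star<2^{26}H$ be the least power of two that is at least $2^{25}H$. By Lemma 3, the test never fails at $K^\star$. Thus $K\le K^\star$ throughout.

Fix $\epsilon\in(0,1]$ and let $J=\lceil\log_2(16/\epsilon)\rceil$, so $\varepsilon_J\le\epsilon/4$. Until $\hat\varepsilon\le\epsilon/4$, each value of $K$ runs only epochs with $j<J$. Summing (20) over these $j$ and over $K=2,4,\dots,K^\star$ shows that the search reaches $\hat\varepsilon\le\epsilon/4$ within

$$N_\epsilon=O\Big(H\log^2\frac{2H}\epsilon+\frac{H^3\lambda}\epsilon\Big)$$

updates. The implied constant is absolute.

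**The output.** The round with budget $N$ ends at update $4N-2$. For $n\ge2$, the last completed round therefore has $N>n/8$. The search had received at least $N$ updates before that round's routing phase. By Lemma 4, the routed candidate has gap at most $\epsilon$ whenever

$$n\ge8\max\{N_\epsilon,\ 5H\log_2(8/\epsilon)\}. \tag{21}$$

The gain of $\hat\pi_n$ is at least that of this candidate.

Since $\log^2(2H/\epsilon)\le2\log^2(2H)+2/\epsilon$, the right-hand side of (21) is at most $C(H\log^2(2H)+H^3\lambda)/\epsilon$. Taking $\epsilon$ equal to the right-hand side of (6) proves that bound when it is at most one. Otherwise the bound is trivial. Finally, the candidate is deterministic, so it is optimal when $\epsilon<\delta_{\rm av}$. ∎

## C Proofs for global linear convergence

### C.1 Admissibility of anchored reshaping

Let $K\ge128$. Write $\rho=\rho_h$, $\sigma=\sigma_h$, and $\delta=\varepsilon/(8K)$.

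**Reduction to exact maximization.** Define $\bar x_i$ by (7) with $T$ in place of $T_{q_i}$, starting from $\bar x_0=h$. Lemma 5(a) gives $T_{q_i}x_{i-1}\ge Tx_{i-1}-1/\alpha$. The operator $T$ is monotone and commutes with adding constants. By induction,

$$0\le\bar x_k-x_k\le k/\alpha\le\delta. \tag{22}$$

**A weighted control problem.** The vectors $W_i=(i+1)(\bar x_i-h)$ satisfy

$$W_0=0,\qquad W_i(s)=\max_a\{i\,r^h(s,a)+P_{s,a}W_{i-1}\}.$$

Thus $W_i$ is the optimal value for shaped rewards weighted by $i,i-1,\dots,1$. Put $u_i=2W_i/(i(i+1))$. Then

$$T\bar x_k-h=\frac{W_{k+1}}{k+1}=Ku_{k+1},\qquad u_i\ge\sum_{t<i}\frac{2(i-t)}{i(i+1)}P_\sigma^t\rho, \tag{23}$$

where the inequality comes from following $\sigma$. For $i=k+1$, these weights are nonincreasing, start at $1/K$, and have mean $k/3\le K$. We use them as $(\omega_t)$ in (R2).

**Comparison along one trajectory.** Fix $X_0=s$. At time $t\le k$, use the maximizing action for $W_{k+1-t}$, choosing $\sigma$ for $W_1$. At time $k+1$, use $\sigma$ again. Let $R_t$ be the expected shaped reward at time $t$.

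This plan is optimal for $W_{k+1}(s)$. Its truncation and its shift are feasible for the other two problems below, so

$$W_{k+1}(s)=\sum_{t=0}^k(k+1-t)R_t,\qquad W_k(s)\ge\sum_{t=0}^k(k-t)R_t,\qquad \mathbb EW_{k+1}(X_1)\ge\sum_{t=1}^{k+1}(k+2-t)R_t .$$

We also have $(T^2\bar x_k-h)(s)\ge R_0+\mathbb EW_{k+1}(X_1)/(k+1)$. It follows that

$$(T\bar x_k-\bar x_k)(s)\le\frac1{k+1}\sum_{t=0}^kR_t,\qquad (T^2\bar x_k-T\bar x_k)(s)\ge\frac1{k+1}\sum_{t=1}^{k+1}R_t. \tag{24}$$

Subtracting gives

$$(2T\bar x_k-\bar x_k-T^2\bar x_k)(s)\le\frac{R_0-R_{k+1}}{k+1}. \tag{25}$$

By (22), the actual iterates satisfy

$$b(x_k)\le b(\bar x_k)+2\delta,\qquad u_{k+1}-\delta\le v\le u_{k+1},\qquad \rho_{h'}\ge T^2\bar x_k-T\bar x_k-\delta. \tag{26}$$

**Proof of (R1).** For $h=0$, every $R_t$ lies in $[0,1]$. With $\varepsilon=4$, (24)–(26) give $b(x_k)\le2/K$ and $\rho_{h'}\ge-\delta\ge-1$. Apply (17).

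**Proof of (R2).** Let $h$ be $(K,\varepsilon)$-balanced. By (23), (9), and the bound on $\operatorname{def}(h)$,

$$\rho-u_i\le\varepsilon\min\Big\{\frac{i-1}K,\frac1{100}\Big\}. \tag{27}$$

Put $z_i=\mathbb Eu_i(X_{k+1-i})$ for $1\le i\le k+1$. The recursion for $W_i$ gives

$$R_{k+1-i}=\frac{(i+1)z_i-(i-1)z_{i-1}}2, \tag{28}$$

where the last term is absent for $i=1$. Since $r^h(\cdot,a)\le\rho$, (27) and (28) imply, for $i\ge2$,

$$z_i-z_{i-1}=\frac{2(R_{k+1-i}-z_i)}{i-1}\le2\varepsilon\min\Big\{\frac1K,\frac1{100(i-1)}\Big\}.$$

The sum of these upper bounds is at most

$$2\varepsilon\int_0^{2K}\min\Big\{\frac1K,\frac1{100x}\Big\}dx=\frac{\varepsilon(1+\log200)}{50}\le\frac\varepsilon7 .$$

Because $z_{k+1}=u_{k+1}(s)$, every $z_i$ is at least $u_{k+1}(s)-\varepsilon/7$.

The last two actions follow $\sigma$. Hence $R_{k+1}\ge z_1-\varepsilon/K\ge u_{k+1}(s)-\varepsilon/6$. Also $R_0\le\rho(s)\le u_{k+1}(s)+\varepsilon/100$. Thus $R_0-R_{k+1}\le\varepsilon/4$. Since $k+1\ge K$, (17), (25), and (26) give

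$$\operatorname{def}(h')\le\frac\varepsilon{4K}+2\delta=\frac\varepsilon{2K}.$$

Summing (28) over $1\le i\le k$ gives

$$\sum_{t=1}^kR_t=\frac{k+1}2z_k+\frac12\sum_{i<k}z_i\ge k\Big(u_{k+1}(s)-\frac\varepsilon7\Big).$$

With the bound on $R_{k+1}$, (24) and (26) yield $\rho_{h'}\ge u_{k+1}-\varepsilon/6-\delta\ge v-\varepsilon/2$. The required lower bound on $v$ follows from (23) and (26). This proves (R2).

### C.2 Proof of global linear convergence

*Proof of Theorem 2.* The argument of Appendix B.4 applies to any admissible procedure. An anchored epoch uses fewer than $2K$ updates. The search therefore reaches $\hat\varepsilon\le\epsilon/4$ within

$$N_\epsilon=\sum_{K=2,4,\dots,K^\star}2KJ\le2^{28}H\lceil\log_2(16/\epsilon)\rceil$$

updates. By (21), there is an absolute $C$ such that the last routed candidate has gap at most $\epsilon$ whenever $n\ge CH\log(2/\epsilon)$.

Take $\epsilon=2e^{-n/(CH)}$ when this is at most one. Otherwise (8) is trivial. Monotonicity and exact optimality follow as in Appendix B.4. ∎

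## D Proofs of the lower bounds

### D.1 The uniform rate of DGPG

In epoch $m$, DGPG takes unshaped PPG steps at discount $1-2^{-m/2}$, tests the resulting candidate, and takes projected average-reward gradient steps. Its first $M$ epochs contain $M2^{M+4}$ updates (Anonymous, 2027, Algorithm 1 and equation (37)).

*Proof of Proposition 1.* Put $\delta=2^{-M/2-1}$. Each entry below gives a reward and a deterministic next state.

| State | Default action | Detour action |
|---|---|---|
| 0 | $1/2$, to 0 | $0$, to 1 |
| 1 | $1$, to 0 | $1/2+\delta$, to 2 |
| 2 | $1$, to 0 | $1$, to 0 |

Every policy reaches state 0, so the model is unichain. Start from the all-default policy, whose gain is $1/2$. Taking both detours gives gain $1/2+\delta/3$.

The discounted advantages of the detours at states 0 and 1 are $-(1-\gamma)/2$ and $\delta-(1-\gamma)/2$. Both are nonpositive in epochs $m\le M$, so the discounted steps leave the policy fixed. The average-reward steps also leave it fixed, because the advantage at state 0 is zero and the other states have no stationary mass. At $n=M2^{M+4}$, the gap is therefore $\delta/3=\frac23\sqrt{M/n}$. ∎

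### D.2 Sweep methods

We first check that the listed methods belong to the class. The matrices $(I-\gamma P_\pi)^{-1}$, $E_\pi$, and $D_\pi$ are polynomials in $P_\pi$. Hence $\mathcal X$ contains the gains, biases, and discounted values of held policies, including values shaped by potentials in $\mathcal X$.

A projected step has the form $p^+=(p+\alpha Q-\vartheta)_+$ for a scalar $\vartheta$. A newly used action has $\alpha Q>\vartheta$. Some previously used action then loses mass and has $\alpha Q<\vartheta$. So projected steps obey the sweep rule. Entropic steps preserve supports, and greedy selections and merges obey the rule directly.

*Proof of Proposition 2.* Let $p=1-2/H_0$. State $0$ is absorbing with reward $1$, and state $z$ is absorbing with reward $1/2$. Each state $i\in\{1,\dots,n+1\}$ has two actions:

- *Quit* pays $1/2$ and moves to $z$.
- *Advance* pays $0$. It moves to $i-1$ with probability $p$ and to $z$ otherwise.

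Under any deterministic policy, the chain is unabsorbed at time $t$ with probability at most $p^t$. Thus $\|D_\sigma\|_\infty\le\sum_t\|P_\sigma^t-E_\sigma\|_\infty\le2/(1-p)=H_0$. The optimal gain at $i$ is $(1+p^i)/2$.

Start from the policy that always quits. We claim that after $k$ sweeps, every held policy quits at all $i>k$, and every $x\in\mathcal X$ satisfies $x(i)=x(z)$ at those states.

Vectors with this equality form a linear space containing $\mathbf 1$. For every policy $\pi$ that quits above $k$, this space contains $r_\pi$ and is invariant under $P_\pi$. This proves the claim for $k=0$. Suppose the claim holds for $k$, and the next sweep selects $x$. At each $i>k+1$, quitting has value $1/2+x(z)$ and advancing has value $x(z)$. New policies must therefore quit there, and $(Tx)(i)=(Tx)(z)$. The claim follows for $k+1$.

After $n$ sweeps, the output quits at state $n+1$, so its gap is at least $p^{n+1}/2$. Finally, $(1-1/x)^x\ge1/4$ for $x\ge2$, which gives $p\ge16^{-1/H_0}$. ∎
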